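\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{example}[theorem]{Example}
\newtheorem{qst}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\rstr}{{\upharpoonright}}
\newcommand{\real}[1]{\mch^{#1\text{-}\mathrm{real}}}

\title[$\eps$-saturation by counting]
{$\eps$-Saturation of Littlestone classes: \\ a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Malliaris, Medrano Mart\'in del Campo and Moran proved that a Littlestone
class of VC dimension $d$ stays Littlestone when closed under iterated
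$\eps$-majority votes, provided $\eps<1/(Cd)$ with $C\approx 12.04$. We give
a one-page counting proof whose only outside ingredient is the
Sauer--Shelah--Perles lemma. It shows that the Littlestone dimension grows by
a factor less than $100$, whatever the value of $d$. A separate short argument
extends finiteness to the optimal range $\eps\le 1/(d+1)$.
\end{abstract}

\setcounter{tocdepth}{1}
\maketitle

\section{Introduction}

A weighted set of hypotheses which is nearly unanimous at every point casts a
vote, and this vote may be a function outside the original class. Such sets
appear in model theory as the good sets of stable regularity \cite{MS}, and in
learning theory as improper predictors. Malliaris, Medrano Mart\'in del Campo
and Moran \cite{MMM} studied the class $\mch_\infty(\eps)$ obtained from
$\mch$ by repeatedly adjoining all votes with dissent below $\eps$, and called
it the $\eps$-saturation of $\mch$.

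Let $\ell=\ldim(\mch)<\infty$ and $d=\vc(\mch)$. Their main theorem
\cite[Theorems 7.1 and 8.1]{MMM} describes three regimes. For
$\eps\le 1/(\ell+1)$ the Littlestone dimension is unchanged, and for
$\eps>1/(d+1)$ it can become infinite. These two statements are quick. The
substantial one is that for $\eps<1/(Cd)$, where $C\approx12.0412$, it remains
bounded in terms of $d$ and $\ell$. Their proof writes each member of
$\mch_\infty(\eps)$ as a majority of $p$ members of $\mch$, using the
$\eps$-net theorem \cite{HW}, the Littlestone Minimax Theorem \cite{HLM}, and
uniform convergence for the dual class. A closure theorem proved by online
boosting \cite{ABMS} then gives the bound $\tilde O(p^2\ell)$, where $p$ is of
the order of the dual VC dimension and so can be exponential in $d$.

We prove that
\[ \eps\le \frac1{12d}\quad\Longrightarrow\quad
   \ldim(\mch_\infty(\eps))<100\,\ell , \]
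which covers their range with a stronger bound. The idea is that a global
representation of the new functions is unnecessary. It is enough to
approximate them on one branch of a mistake tree at a time. One count shows
that every branch of a tree shattered by $\mch_\infty(\eps)$ is two-thirds
correct for some $h\in\mch$, and a second shows that a tall tree has too many
branches for this. The entire proof is Claim \ref{c:real} and
\S\ref{s:intermediate}. Independently, \S\ref{s:gap} proves finiteness for all
$\eps\le1/(d+1)$, closing the gap raised in \cite[\S13]{MMM}. We do not revisit
the results of \cite{MMM} on types or on graphs.

The reduction to $k$-realizable functions, and the idea of approximating them
to constant accuracy, are from \cite{MMM}. Our first count replaces their use
of the $\eps$-net theorem; we know of no source for its proof, but the
statement is a case of that theorem up to constants. The second count is
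known. It rests on Littlestone's algorithm \cite{L} and the tree version of
Sauer's lemma \cite{BPS,B}, and appears in exactly this form in Zhou, Rong and
Lin \cite[Lemma 6]{ZRL}. Malliaris and Moran \cite{MM} earlier used regret
bounds to exclude approximately shattered trees. The argument of
\S\ref{s:gap} adapts Shelah's proof that instability yields the independence
property or the strict order property \cite[II.4.7]{Sh}.

\tableofcontents

\section{Notation}

\begin{itemize}
\item A hypothesis class is a nonempty set $\mch$ of functions
$X\to\{0,1\}$. Both $X$ and $\mch$ may be infinite.
\item An integer $n$ is identified with $\{0,\dots,n-1\}$. The binary
sequences of length $n$ form ${}^n2$, the shorter ones form ${}^{n>}2$, and
$y\rstr i$ is the initial segment of $y$ of length $i$.
\item $\binom{n}{\le r}=\sum_{0\le i\le r}\binom ni$, and
$\beta(\alpha)=\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$.
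\end{itemize}
For $0<\alpha\le 1/2$ we have the usual estimate
\begin{equation}\label{e:binom}
\binom{n}{\le\alpha n}\le\beta(\alpha)^n ,
\end{equation}
since $n$ tosses of a coin of bias $\alpha$ produce each sequence with at most
$\alpha n$ ones with probability at least $\beta(\alpha)^{-n}$. We need three
values:
\[ \beta(1/12)=1.3322\ldots,\qquad \beta(1/3)=1.8898\ldots,\qquad
   \beta(1/100)=1.057\ldots \]

\section{Preliminaries: VC, Littlestone, saturation}

\begin{defn}[VC dimension]
$\mch$ shatters $Y\subseteq X$ if every function $Y\to\{0,1\}$ extends to a
member of $\mch$. $\vc(\mch)$ is the supremum of the sizes of finite shattered
sets.
\end{defn}

\begin{fact}[Sauer--Shelah--Perles \cite{Sa,Sh72}]\label{f:ssp}
If $\vc(\mch)=d$ and $|Y|\le k$, the members of $\mch$ have at most
$\binom{k}{\le d}$ distinct restrictions to $Y$.
\end{fact}

\begin{defn}[Littlestone dimension]
A tree of height $T$ is a family $\langle x_\eta:\eta\in{}^{T>}2\rangle$ of
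points of $X$. Its branches are the sequences $y\in{}^T2$. A function $h$
\emph{errs at level $i<T$ of $y$} if $h(x_{y\rstr i})\ne y_i$. The tree is
shattered by $\mch$ if on each branch some $h\in\mch$ makes no errors.
$\ldim(\mch)$ is the supremum of the heights of shattered trees, and $\mch$ is
Littlestone if this is finite. We put $\ldim(\emptyset)=-1$.
\end{defn}

\begin{defn}[Saturation, \cite{MMM}]\label{d:sat}
Let $0<\eps<1/2$. A function $f:X\to\{0,1\}$ is an \emph{$\eps$-vote} of
$\mch$ if there is a finitely supported probability measure $\gamma$ on $\mch$
such that\footnote{The measure $\gamma$ is called an $\eps$-hypothesis in
\cite{MMM}. As there, the bound on the dissent is strict.}
\[ \gamma\{h:h(x)\neq f(x)\}<\eps\quad\text{for every }x\in X. \]
Let $\mch_0(\eps)=\mch$, let $\mch_{n+1}(\eps)$ consist of $\mch_n(\eps)$ and
its $\eps$-votes, and let $\mch_\infty(\eps)=\bigcup_n\mch_n(\eps)$.
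\end{defn}

\begin{defn}[Realizability]
A function $f:X\to\{0,1\}$ is \emph{$k$-realizable} if on every set of at most
$k$ points it agrees with some $h\in\mch$. The class of these functions is
$\real{k}$.
\end{defn}

\begin{conv}
From now on $0<\eps<1/2$, $d=\vc(\mch)$, $\ell=\ldim(\mch)$, and
$1\le d\le\ell<\infty$. $($If $d=0$, then $\mch$ is a single function and
equals its saturation.$)$
\end{conv}

\section{Realizability and small $\eps$}

We use only one property of the saturation, essentially
\cite[Claim 7.2]{MMM}.

\begin{claim}\label{c:real}
If $k\ge1$ is an integer and $\eps\le1/k$, then
$\mch_\infty(\eps)\subseteq\real{k}$.
\end{claim}

\begin{proof}
It suffices to show that an $\eps$-vote $f$ of $k$-realizable functions is
$k$-realizable. Given at most $k$ points, the voters which differ from $f$ at
one of them have total weight less than $k\eps\le1$. So some voter agrees with
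$f$ on all these points, and some $h\in\mch$ agrees there with that voter.
\end{proof}

\section{Intermediate $\eps$}\label{s:intermediate}

\begin{theorem}\label{t:main}
$\ldim(\real{12d})<100\ell$. Hence $\ldim(\mch_\infty(\eps))<100\ell$ whenever
$\eps\le1/(12d)$.
\end{theorem}

There are two claims. The first uses only $d$. Informally, if $f$ is
realizable on small sets but far from every hypothesis, then a random sample
carries more patterns of error than Fact \ref{f:ssp} permits.

\begin{claim}\label{c:close}
Let $f\in\real{12d}$ and let $x_0,\dots,x_{T-1}\in X$, where $T\ge1$. Then some
$h\in\mch$ has $h(x_i)\ne f(x_i)$ for fewer than $T/3$ indices $i$.
\end{claim}

\begin{proof}
Suppose not. Let $k=12d$, draw $z_0,\dots,z_{k-1}$ independently and uniformly
from the list $x_0,\dots,x_{T-1}$, and consider the random family of error sets
\[ \mathcal E=\bigl\{\,\{j<k:h(z_j)\ne f(z_j)\}\;:\;h\in\mch\,\bigr\}. \]
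Fix $J\subseteq k$. First reveal the $z_j$ with $j\notin J$, and choose
$h\in\mch$ agreeing with $f$ on them. Each remaining $z_j$ is, independently,
a point where this $h$ differs from $f$ with probability at least $1/3$. If
they all are, then $J\in\mathcal E$. So $\Pr[J\in\mathcal E]\ge3^{-|J|}$.
Summing over $J$, and then using Fact \ref{f:ssp} and \eqref{e:binom},
\[ (4/3)^k=\sum_{J\subseteq k}3^{-|J|}\le\mathbb E\,|\mathcal E|
   \le\binom{k}{\le d}\le\beta(1/12)^k . \]
This is false, as $\beta(1/12)<4/3$.
\end{proof}

The second claim uses only $\ell$. It says that a branch which some hypothesis
nearly follows has a short description.

\begin{claim}[cf.\ \cite{BPS,ZRL}]\label{c:few}
In any tree of height $T$, there are at most
$\binom{T}{\le r}\binom{T}{\le\ell}$ branches on which some $h\in\mch$ makes at
most $r$ errors.
\end{claim}

\begin{proof}
For nonempty $V\subseteq\mch$ and $x\in X$, split $V$ into two parts according
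to the value at $x$. Let $s(V,x)\in\{0,1\}$ be the value whose part has the
larger Littlestone dimension, with ties going to $0$. The other part has
dimension less than $\ldim(V)$. Otherwise both parts would shatter trees of
height $\ldim(V)$, and joining these below $x$ would give a taller tree
shattered by $V$.

For each branch $y$ being counted, fix a suitable $h$. Write
$x_i=x_{y\rstr i}$, let $V_i$ be the set of members of $\mch$ agreeing with $h$
on $x_0,\dots,x_{i-1}$, and record
\[ A=\{i<T:h(x_i)\ne y_i\},\qquad B=\{i<T:h(x_i)\ne s(V_i,x_i)\}. \]
Then $|A|\le r$. Also $|B|\le\ell$, since the $V_i$ are nonempty and
decreasing, and their dimension drops at each $i\in B$. The pair $(A,B)$
determines $y$, one level at a time, starting from $V_0=\mch$. Indeed, given
$y\rstr i$ and $V_i$, we know $x_i$ and $s(V_i,x_i)$. Then $B$ tells us
$h(x_i)$, hence $V_{i+1}$, and $A$ tells us $y_i$.
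\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Suppose $\real{12d}$ shatters a tree of height $T=100\ell$. On each branch some
$f\in\real{12d}$ makes no errors, so by Claim \ref{c:close} some $h\in\mch$
makes fewer than $T/3$. By Claim \ref{c:few} and \eqref{e:binom},
\[ 2^T\le\binom{T}{\le T/3}\binom{T}{\le T/100}\le(1.89\cdot1.058)^T<2^T , \]
a contradiction. The second assertion follows by Claim \ref{c:real}.
\end{proof}

\section{Larger intermediate $\eps$}\label{s:gap}

This section is not needed for the theorem of \cite{MMM}. It extends the range
of $\eps$ as far as possible, at the price of a Ramsey-type bound.

\begin{theorem}\label{t:gap}
$\ldim(\real{(d+1)})$ is bounded by a function of $d$ and $\ell$. Hence
$\mch_\infty(\eps)$ is Littlestone whenever $\eps\le1/(d+1)$.
\end{theorem}

Say that a class \emph{orders} $x_0,\dots,x_{n-1}$ if every nondecreasing
binary word of length $n$ has the form $\langle g(x_i):i<n\rangle$ for some $g$
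in the class. Up to conventions about endpoints this is a half-graph, so the
classical relation between half-graphs and trees reads as follows.

\begin{fact}[Shelah \cite{Sh}, Hodges \cite{Ho}; see also \cite{ALMM}]
\label{f:hodges}
A class which orders a sequence of length $2^m-1$ has Littlestone dimension at
least $m$. For each $N$ there is $T(N)$ such that every class of Littlestone
dimension at least $T(N)$ orders a sequence of length $N$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{t:gap}]
Put $k=d+1$, $m=2^{\ell+1}$ and $n=m+d$. By Ramsey's theorem there is
$N=N(d,\ell)$ such that every coloring of the $k$-subsets of $N$ with
$2^{2^k}$ colors has a homogeneous set of size $n$. We show
$\ldim(\real{k})<T(N)$.

If not, $\real{k}$ orders a sequence of length $N$. Color each of its
subsequences of length $k$ by the set of words that members of $\mch$ spell on
it. Let $x_0,\dots,x_{n-1}$ be a homogeneous subsequence, of color
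$P\subseteq{}^k2$. By $k$-realizability $P$ contains every nondecreasing word,
and $P\ne{}^k2$ because $k>d$. Every word arises from a nondecreasing one by
repeatedly changing an adjacent $01$ to $10$. So for some words $u,v$,
\[ u01v\in P,\qquad u10v\notin P. \]
Let $\mch'$ consist of those $h\in\mch$ which spell $u$ on the first $|u|$
points of $x_0,\dots,x_{n-1}$ and $v$ on the last $|v|$. Call the $n-k+2=m+1$
points in between $z_0,\dots,z_m$. As $u10v\notin P$, every $h\in\mch'$ is
nondecreasing along these. As $u01v\in P$, for each $j<m$ some $h\in\mch'$ has
$h(z_j)=0$ and $h(z_{j+1})=1$. Thus $\mch'$ orders $z_1,\dots,z_{m-1}$, and
Fact \ref{f:hodges} gives $\ldim(\mch)\ge\ell+1$, a contradiction. The second
assertion follows by Claim \ref{c:real}.
\end{proof}

\section{Conclusions}

We collect the regimes of $\eps$. Parts (a)--(d) contain Theorems 7.1 and 8.1
of \cite{MMM}, since $C>12$ and the bound in (c) is independent of the
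auxiliary parameters chosen there.

\begin{theorem}
Let $\ldim(\mch)=\ell<\infty$ and $\vc(\mch)=d\ge1$.
\begin{enumerate}
\item[(a)] If $\eps\le1/(\ell+1)$, then $\ldim(\mch_\infty(\eps))=\ell$.
\item[(b)] If $\eps\le1/(d+1)$, then $\vc(\mch_\infty(\eps))=d$.
\item[(c)] If $\eps\le1/(12d)$, then $\ldim(\mch_\infty(\eps))<100\ell$, and it
can exceed $\ell$.
\item[(d)] If $\eps>1/(d+1)$, both dimensions of $\mch_\infty(\eps)$ can be
infinite.
\item[(e)] If $\eps\le1/(d+1)$, then $\ldim(\mch_\infty(\eps))<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
A set of size $k$, or a tree of height $k$, which is shattered by $\real{k}$ is
shattered by $\mch$, as each required pattern involves at most $k$ points.
Since $\mch\subseteq\mch_\infty(\eps)$, Claim \ref{c:real} with $k=\ell+1$ and
$k=d+1$ gives (a) and (b). Part (c) is Theorem \ref{t:main} together with
Example \ref{x:grow} for $n\ge13$. Part (d) is Example \ref{x:infinite}, and (e)
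is Theorem \ref{t:gap}.
\end{proof}

\section{Examples}

\subsection{The Littlestone dimension can grow}
The threshold in (a) is exact, already in VC dimension one.

\begin{example}\label{x:grow}
For $n\ge3$ there is $\mch$ with $d=1$ and $\ell=n-1$ such that
$\ldim(\mch_\infty(\eps))\ge n$ whenever $\eps>1/n$.
\end{example}

\begin{proof}
Let $X={}^{n>}2$. For $y\in{}^n2$, let $f_y(\eta)=1$ exactly when $y$ extends
$\eta^\smallfrown\langle1\rangle$. The $f_y$ shatter the tree $x_\eta=\eta$ of
height $n$. Let $\mch=\{f_y:y\ne0^n\}$. The sets $\{y:f_y(\eta)=1\}$ are
pairwise nested or disjoint, so $d=1$. The class $\mch$ shatters the right
subtree and has fewer than $2^n$ members, so $\ell=n-1$. The $n$ sequences $y$
with a single $1$ give characteristic functions of $n$ distinct singletons.
With equal weights, their $\eps$-vote is the zero function, which is the
missing $f_{0^n}$.
\end{proof}

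\subsection{The VC dimension can become infinite}
The following is essentially \cite[Example 12.1]{MMM}.

\begin{example}\label{x:infinite}
Let $\mch$ be the class of subsets of $\mathbb N$ of size at most $d$, so that
$\ell=\vc(\mch)=d$. If $\eps>1/(d+1)$, then $\mch_\infty(\eps)$ contains every
finite set, so both of its dimensions are infinite.
\end{example}

\begin{proof}
Induct on $|A|$. If $|A|\ge d+1$, give equal weights to the sets
$A\setminus\{a\}$ for $a\in A$. The dissent from $A$ at any point is at most
$1/|A|<\eps$.
\end{proof}

\section{Open questions}

The bounds in Theorems \ref{t:main} and \ref{t:gap} are far apart.

\begin{qst}
Is $\ldim(\mch_\infty(\eps))=O(\ell)$ throughout the range $\eps\le1/(d+1)$?
\end{qst}

\begin{qst}
What is the best constant in place of $100$ in Theorem \ref{t:main}?
\end{qst}

\end{document}
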